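\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\one}{\mathbf{1}}

\title{Why Dilated Entropy? \\ A Short Proof of Equivalence to the Reduced Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ling, Fang and Kolter showed that the sequence form of a zero-sum game, regularized by dilated entropy, yields the quantal response equilibrium of the reduced normal form. Their proof rewrites the game tree one piece at a time, and later proofs compute partition functions over its subtrees. This paper gives a proof that needs neither step. We write a player's regularized cost as the mean of a log-likelihood ratio, which can be taken under \emph{any} mixed strategy with the given realization plan. Two choices of that strategy show that the cost is 1) at most zero at the plan of the logit response; and 2) positive at every other plan. The argument covers all finite games with perfect recall, includes plans on the boundary, and gives uniqueness without appeal to convexity of the regularizer.
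\end{abstract}

\section{Introduction}

Dilated entropy \cite{hoda} has become a standard regularizer for extensive form games. Ling, Fang and Kolter \cite[Theorem 1]{ling} gave it a behavioral meaning: the solution of the regularized game is realization equivalent to the logit quantal response equilibrium (QRE) of the reduced normal form. An equilibrium defined on exponentially many strategies can therefore be found from a problem no larger than the game tree. This fact has since been used to learn the rationality of players \cite{ling2} and to design first-order QRE solvers \cite{sokota}. Its original proof, however, is laborious. It merges information sets from the leaves upward and tracks a nested optimization problem through every merge.

In this paper, we derive the theorem from a single identity. Several other routes are already available. Bai et al.\ \cite[Theorem 8]{bai} prove the underlying one-player statement in the language of online learning. They show that multiplicative weights on reduced strategies \cite{farina} and mirror descent with dilated entropy both agree with one backward recursion. Fan et al.\ \cite{fan} obtain the analogue for paths in acyclic graphs, after establishing differentiability and strict convexity of the regularizer. A version for paths was proved much earlier by Akamatsu \cite{akamatsu}, using the Markov property of logit route choice.

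The work closest to ours, and the shortest earlier proof for games that we know, is that of Hou, Cao, Dang and Wang \cite[Section 3]{hou}. They map a realization plan to Kuhn's product strategy \cite{kuhn} and observe that the entropy of this strategy is the dilated entropy. Their main step (Lemma 2) shows that the logit response is itself such a product, by computing its conditional probabilities from two mutually recursive families of partition functions. They then conclude through the regularized normal form game and its first-order conditions. We keep the product strategy and the entropy calculation, but 1) we omit the main step, whose conclusion becomes a consequence of our proof; and 2) we use no normal form optimization problem, and hence no derivatives or multipliers.

The idea is that the logit response and the product strategy both have log-probabilities that are sums over actions, up to a constant. The mean of their log-ratio under a mixed strategy thus depends only on its realization plan, so we may choose whichever mixed strategy makes the sign evident. Exchanging distributions with equal moments in this way is the classical device for proving maximum entropy theorems \cite[Theorem 12.1.1]{cover}; see also \cite[Proposition 3.2]{boll} for products of simplices. Our contribution is to observe that it makes all recursion over subtrees unnecessary here.

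\section{Quantal Response in Normal Form Games}

Let $\hat P$ be a payoff matrix whose rows $s$ belong to the min player and whose columns $t$ belong to the max player. Mixed strategies $(x^*,y^*)$ form a (logit) \emph{QRE} \cite{mckelvey} if
\begin{equation}
\label{eqn:qre}
x^*_s \propto \exp\big(-(\hat P y^*)_s\big), \qquad
y^*_t \propto \exp\big((\hat P^T x^*)_t\big).
\end{equation}
A QRE exists by Brouwer's theorem, since the normalized right hand sides map a product of two simplices continuously into itself. As in \cite{ling}, the rationality parameter is $1$. Any other value $\lambda>0$ is handled by multiplying the payoffs by $\lambda$.

We need one inequality. Let $x,z$ be probability vectors with $z_s>0$ whenever $x_s>0$. Gibbs' inequality states that
\begin{equation}
\label{eqn:gibbs}
\KL{x}{z} := \sum_{s:\,x_s>0} x_s\log\frac{x_s}{z_s} \ge 0,
\quad\text{with equality exactly when } x=z.
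\end{equation}
Indeed, each term is at least $x_s-z_s$, strictly so unless $x_s=z_s$, and these differences have a nonnegative sum.

\section{Quantal Response in Extensive Form Games}

\subsection{Sequence Form Representation}

Fix a finite two-player zero-sum game with perfect recall, possibly with chance moves. We recall its sequence form \cite{stengel}, giving the definitions for the min player. Those for the max player are the same.

Each information set $i\in\mathcal I_u$ has its own nonempty set of actions $\mathcal A_i$. By perfect recall, the player's last action before $i$ is well defined. We call it $p_i$, and set $p_i=\varnothing$ if there is none. The \emph{sequence} of an action $a$ is the list $a_1,\dots,a_k=a$ of the player's own actions leading to and including $a$. Its members lie at distinct information sets. A \emph{realization plan}, or \emph{plan}, is a vector $u\ge0$, indexed by the actions and $\varnothing$, with
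\[
u_\varnothing=1, \qquad \sum_{a\in\mathcal A_i}u_a=u_{p_i}\quad\text{for all } i\in\mathcal I_u .
\]
The expected payoff under plans $u,v$ is $u^TPv$. Here $P_{aa'}$ is the sum of payoff times chance probability over the leaves at which the players' last actions are $a$ and $a'$.

\subsection{Reduced Normal Form}

A pure strategy selects an action at every information set. To \emph{reduce} it, keep only those actions whose entire sequence was selected. The resulting set $s$ is a \emph{reduced strategy}. It contains exactly one action of $\mathcal A_i$ if $p_i\in s\cup\{\varnothing\}$, and none otherwise. Hence the indicator vector $\one_s$ of $s\cup\{\varnothing\}$ is a plan. The \emph{reduced normal form} has one row or column for each reduced strategy, and payoffs $\hat P_{st}=\one_s^TP\one_t$. As in \cite{ling}, distinct reduced strategies are kept apart even if their payoffs coincide.

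A distribution $x$ on reduced strategies \emph{realizes}, or is \emph{realization equivalent} to, the plan $u=\sum_s x_s\one_s$. In words, $u_a$ is the probability that a sample from $x$ contains $a$.

In the other direction we use Kuhn's construction \cite{kuhn}. Given a plan $u$ and $a\in\mathcal A_i$, let $b_a=u_a/u_{p_i}$, or $b_a=1/|\mathcal A_i|$ if $u_{p_i}=0$. Draw one action at every information set, independently and with probabilities $b$, and reduce the result. We call the distribution of the outcome the \emph{product strategy} $\pi^u$.

\subsection{Dilated Entropy Regularization}

The regularized game is the following problem over pairs of plans:
\begin{equation}
\label{eqn:game}
\min_u\max_v\; L(u,v):=u^TPv+\Psi(u)-\Psi(v),
\qquad
\Psi(u):=\sum_{i\in\mathcal I_u}\sum_{a\in\mathcal A_i}u_a\log\frac{u_a}{u_{p_i}} .
\end{equation}
Terms with $u_a=0$ count as zero, and $\Psi(v)$ is the same sum for the max player. A \emph{solution} is a pair $(u,v)$ in which $u$ minimizes $\max_{v'}L(\cdot,v')$ and $v$ maximizes $L(u,\cdot)$. Every saddle point is a solution.

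\begin{theorem}[Ling, Fang and Kolter]
\label{thm:main}
Problem \eqref{eqn:game} has exactly one solution $(u^*,v^*)$, and it is a saddle point. The reduced normal form has exactly one QRE, and this QRE realizes $(u^*,v^*)$.
\end{theorem}

\begin{proof} \emph{(Sketch)}
Fix the opponent's strategy. Let $g$ be the logit response and $u^*$ the plan it realizes. Up to an additive constant, the regularized cost $F(u)$ is the mean of $\log(\pi^u_s/g_s)$ under any distribution realizing $u$. Since $g$ realizes $u^*$ and $\pi^u$ realizes $u$,
\[
F(u^*)=-\KL{g}{\pi^{u^*}}\;\le\;0\;<\;\KL{\pi^u}{g}=F(u)
\qquad\text{for all } u\ne u^* .
\]
Now apply this to each player at a QRE. Appendix~\ref{app:proof} gives every step.
\end{proof}

\subsection{Discussion}

The proof yields slightly more than Theorem~\ref{thm:main} states. The QRE is $(\pi^{u^*},\pi^{v^*})$, which is the product form that \cite{hou} establishes by recursion. Also, a player who deviates in \eqref{eqn:game} loses exactly a relative entropy in the reduced normal form; see \eqref{eqn:gap}.

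The one-player argument applies to general-sum games with any number of players, the setting of \cite{hou}. It shows that a plan is a regularized best response exactly when it is realized by the logit response to the other players' plans. Requiring this of every player, we find that the equilibria of the regularized game are exactly the profiles of plans realized by QREs. In that setting they need not be unique.

\section{Conclusion}

We have proved that dilated entropy regularization recovers the reduced normal form QRE by averaging one log-ratio in two ways. The game tree enters only through two elementary probabilities for independent draws. Recursion over subtrees remains the efficient way to compute a regularized best response, but it is not needed to identify that response.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Part 1 treats one player facing an arbitrary cost vector. Part 2 applies the result to both players.

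\subsection*{Part 1}

\textbf{The product strategy.} We first check two standard facts. For every plan $u$,
\begin{equation}
\label{eqn:kuhn}
\pi^u \text{ realizes } u, \qquad\text{and}\qquad \pi^u_s=\prod_{a\in s}b_a .
\end{equation}
An action $a$ is kept exactly when its sequence $a_1,\dots,a_k$ is drawn, which has probability $b_{a_1}\cdots b_{a_k}$. This equals $u_a$, because $u_\varnothing=1$ and $u_{p_i}b_{a'}=u_{a'}$ for all $a'\in\mathcal A_i$, even if $u_{p_i}=0$. That is the first fact.

The second holds because the outcome is $s$ exactly when all actions in $s$ are drawn. Necessity is clear. Conversely, if they are all drawn then they are all kept, since $s$ contains the sequence of each of its members. No action $a\notin s$ is kept: the first member of its sequence outside $s$ lies at an information set $i$ with $p_i\in s\cup\{\varnothing\}$, where an action of $s$ was drawn instead.

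\medskip\noindent
\textbf{Notation.} Let $c$ be any real vector indexed like the plans. Define
\[
Z=\sum_s\exp(-c^T\one_s),\qquad
g_s=\frac{\exp(-c^T\one_s)}{Z},\qquad
F(u)=c^Tu+\Psi(u)+\log Z,
\]
and let $u^*$ be the plan realized by $g$.

\medskip\noindent
\textbf{Derivation.} Let $x$ be any distribution realizing a plan $u$. If $x_s>0$, then every $a\in s$ has $u_a\ge x_s>0$ and so $b_a=u_a/u_{p_i}>0$, where $a\in\mathcal A_i$. For such $s$, \eqref{eqn:kuhn} gives $\pi^u_s>0$ and
\[
\log\frac{\pi^u_s}{g_s}=c^T\one_s+\sum_{a\in s}\log b_a+\log Z .
\]
Average this over $s$ drawn from $x$. The first term becomes $c^Tu$. Since $a\in s$ with probability $u_a$, the second becomes $\sum_{a:\,u_a>0}u_a\log b_a=\Psi(u)$. Therefore
\begin{equation}
\label{eqn:key}
F(u)=\sum_{s:\,x_s>0}x_s\log\frac{\pi^u_s}{g_s}
\qquad\text{for every } x \text{ that realizes } u .
\end{equation}
Use \eqref{eqn:key} once with $x=\pi^u$, and once with $u=u^*$ and $x=g$. By \eqref{eqn:gibbs},
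\[
F(u)=\KL{\pi^u}{g}\ge0\quad\text{for every plan } u,
\qquad
F(u^*)=-\KL{g}{\pi^{u^*}}\le0 .
\]
It follows that $F(u^*)=0$, and so
\begin{equation}
\label{eqn:one}
g=\pi^{u^*}, \qquad F(u)-F(u^*)=\KL{\pi^u}{g}.
\end{equation}
The last quantity is positive when $u\ne u^*$, because $\pi^u$ and $g$ then realize different plans and cannot be equal.

\subsection*{Part 2}

Let $(x^*,y^*)$ be any QRE of the reduced normal form, and let $(u^*,v^*)$ be the plans it realizes. Then $(\hat Py^*)_s=\one_s^TPv^*$ and $(\hat P^Tx^*)_t=\one_t^TP^Tu^*$. By \eqref{eqn:qre}, the distribution $g$ of Part 1 is $x^*$ for the min player with $c=Pv^*$, and is $y^*$ for the max player with $c=-P^Tu^*$. Up to additive constants, the corresponding functions $F$ are $L(\cdot,v^*)$ and $-L(u^*,\cdot)$. Thus \eqref{eqn:one} gives
\begin{equation}
\label{eqn:gap}
\begin{aligned}
L(u,v^*)-L(u^*,v^*)&=\KL{\pi^u}{x^*}>0 &&\text{for } u\ne u^*,\\
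L(u^*,v^*)-L(u^*,v)&=\KL{\pi^v}{y^*}>0 &&\text{for } v\ne v^*.
\end{aligned}
\end{equation}
So $(u^*,v^*)$ is a saddle point, and $v^*$ is the only maximizer of $L(u^*,\cdot)$. For $u\ne u^*$,
\[
\max_vL(u,v)\ \ge\ L(u,v^*)\ >\ L(u^*,v^*)\ =\ \max_vL(u^*,v).
\]
Hence $(u^*,v^*)$ is the only solution of \eqref{eqn:game}. The QRE was arbitrary, so every QRE realizes this same pair, and by \eqref{eqn:one} it equals $(\pi^{u^*},\pi^{v^*})$. \qed

\end{document}
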